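\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title[A Short Proof of Gaussian Mixing]{A Short Proof of Gaussian Mixing for
Regularized Wasserstein Proximal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the mixing time theorem of Tan, Osher and Li for the backwards
regularized Wasserstein proximal scheme with a Gaussian target. This work gives a
short, self-contained proof that covers the same step-sizes and initializations.
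One iteration multiplies the relative error of each variance by a quadratic
polynomial in a variable $w\in(0,1)$. Writing this quadratic in two ways shows that
its values lie in $[0,1)$, and the theorem follows. We additionally give a
contraction rate that is independent of the initialization, and that remains valid
for step-sizes independent of the regularization parameter.
\end{abstract}

\maketitle

\section{Introduction}
Many computations in Bayesian inference require samples from a density
\begin{equation*}
    \rho(x)\propto\exp(-V(x)/\beta),
\end{equation*}
where the potential $V$ and the parameter $\beta>0$ are known. Langevin algorithms
produce such samples by perturbing gradient descent with noise
\citep{roberts1996}. Score based methods replace the noise by a drift, which is
computed from an estimate of the current density \citep{maoutsa2020}. The backwards
regularized Wasserstein proximal (BRWP) scheme of \citet{tan2023} takes this
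estimate from the kernel formula of \citet{li2023}. The main theorem on the scheme
\citep[Thm.~2]{tan2023} concerns centered Gaussians with commuting covariances. It
identifies the stationary distribution, and gives a mixing time whose explicit
dependence on the dimension is logarithmic.

Several convergence results have appeared since. \citet{han2024} bound the Gaussian
mixing time of a variant with a corrected density estimate. \citet{tan2025} prove
decay in Kullback--Leibler (KL) divergence for a preconditioned scheme with
commuting Gaussians, and \citet{tan2026} treat an accelerated scheme using
linearization and Lyapunov functions. For strongly log-concave targets,
\citet{han2026} obtain KL decay up to a discretization error, under regularity
assumptions on the iterates. These results concern other schemes or other error
bounds, and the only proof of the theorem itself that we know is the original one.
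That proof evaluates the kernel integrals, and substitutes an ansatz for the square
root of each variance. It then maximizes a rational function over a half-line,
bounds the same function from below along the iterates, and converts the resulting
rate from standard deviations back to variances.

In this work, we retain from \citet{tan2023} the plan of showing that each
coordinate error is multiplied by a factor in $[0,1)$. The simplification comes
from the variable in which this factor is written. The variance of the proximal is
the sum of a part inherited from the iterate and a part added by the kernel. If $w$
is the inherited fraction, then the factor for the variance error is
\begin{equation}\label{eq:key}
    r(w)=1-h(2-h)w-b^2w(1-w)=(1-bw)^2+(b-h)(2-b-h)w.
\end{equation}
Here $0<h<b$ are two rescalings of the step-size, and the step-size hypothesis of
the theorem is exactly $b+h\le2$. The first expression gives $r<1$, the second gives
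$r\ge0$, and convexity gives a uniform rate. This removes the ansatz, the
maximization and the conversion between rates. The other two ingredients, namely
the Gaussian form of the kernel and a total variation bound, are known, and we prove
each in a few lines. No convergence result from the works above is used.

\subsection{Definitions}
We first fix the scheme and the notion of convergence. As in the original theorem,
the score is computed from the exact law of the iterate.

\begin{definition}[BRWP scheme]
For $T,\beta>0$, the \emph{regularized Wasserstein proximal} of a probability
density $\rho_k$ on $\R^d$ is $\rho_{k,T}(x)=\int K(x,y)\rho_k(y)\,dy$, where
\begin{equation*}
    K(x,y)=\frac{\exp\big(-\frac1{2\beta}(V(x)+\frac{\|x-y\|^2}{2T})\big)}
    {\int_{\R^d}\exp\big(-\frac1{2\beta}(V(z)+\frac{\|z-y\|^2}{2T})\big)\,dz}.
\end{equation*}
If $\rho_k$ is the density of $X_k$, the \emph{BRWP update} with step-size $\eta>0$
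is
\begin{equation}\label{eq:brwp}
    X_{k+1}=X_k-\eta\nabla V(X_k)-\eta\beta\nabla\log\rho_{k,T}(X_k).
\end{equation}
\end{definition}

\begin{definition}[Mixing time]
We identify laws with their densities, and write $\TV(P,Q)=\frac12\int|P-Q|$ for
the total variation distance. Given a stationary law $\Pi$ and $\delta\in(0,1)$, we
set $\tmix(\delta)=\min\{k\ge0\mid\TV(\rho_k,\Pi)\le\delta\}$.
\end{definition}

\section{Convergence for Gaussians}
In this section, we reduce the scheme to a scalar recurrence and state the mixing
time theorem, followed by an extension to larger step-sizes. Throughout,
\begin{equation*}
    V(x)=\tfrac12x^\top\Sigma^{-1}x,\quad
    \Sigma=\diag(\xi^{(1)},\dots,\xi^{(d)}),\quad
    0<T<\xi_{\min}=\min_i\xi^{(i)},
\end{equation*}
and $X_0\sim\gN(0,\Sigma_0)$ with $\Sigma_0=\diag(\tau_0^{(i)})$ positive definite.
Any pair of commuting covariances takes this form after a rotation. Define
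\begin{equation*}
    \Pi=\gN(0,\Sigma_\infty),\quad \Sigma_\infty=\diag(\tau_\infty^{(i)}),\quad
    \tau_\infty^{(i)}=\beta\xi^{(i)}\big(1-(T/\xi^{(i)})^2\big).
\end{equation*}
We omit the superscript $(i)$ in formulas that hold in each coordinate, and write
\begin{equation*}
    h=\frac\eta\xi,\quad p=\frac{\xi-T}{\xi+T},\quad q=1-p=\frac{2T}{\xi+T}.
\end{equation*}

\subsection{Closed Form Variance Evolution}
For quadratic potentials, $K$ is a Gaussian transition kernel; see
\citet[Example~1]{li2023}, and \citet{tan2025} for the Markov kernel viewpoint.
Indeed, $K$ is a product over the coordinates. Each factor is a probability density
in $x$ proportional to $\exp(-(x-ay)^2/(4\beta Ta))$, where $a=\xi/(\xi+T)$, and so
it is the density of $\gN(ay,2\beta Ta)$.

The proximal therefore multiplies each coordinate by $a$ and adds independent
Gaussian noise. Suppose that $X_k\sim\gN(0,\diag(\tau_k^{(i)}))$, and put
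$u_k=\tau_k/\tau_\infty$. Then $\rho_{k,T}$ is a centered Gaussian with diagonal
covariance, whose entries are
\begin{equation*}
    a^2\tau_k+2\beta Ta=\beta\xi\,(pu_k+q).
\end{equation*}
The score of $\gN(0,\sigma^2)$ is $-x/\sigma^2$, so \eqref{eq:brwp} multiplies each
coordinate by $1-h+h/(pu_k+q)$. This number is positive if $h\le1$, and equals $1$
if $u_k=1$. Induction on $k$ gives the following.

\begin{proposition}\label{prop:closed}
Let $\eta\le\xi_{\min}$. Then $\Pi$ is stationary, and $X_k\sim\gN(0,\Sigma_k)$ for
all $k$, with $\Sigma_k=\diag(\tau_k^{(i)})$ positive definite. The ratios
$u_k=\tau_k/\tau_\infty$ satisfy
\begin{equation}\label{eq:rec}
    u_{k+1}=g_k^2u_k,\quad\text{where}\quad
    g_k=1-h+\frac h{m_k},\quad m_k=pu_k+q.
\end{equation}
\end{proposition}

\subsection{Mixing Time}
To pass from variances to total variation, we use the classical comparison with the
Hellinger distance \citep{lecam1990}; see also \citet[Sec.~2]{devroye2018}.

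\begin{proposition}\label{prop:tv}
If $P=\gN(0,\diag(u^{(i)}\tau^{(i)}))$ and $Q=\gN(0,\diag(\tau^{(i)}))$ with all
$u^{(i)},\tau^{(i)}>0$, then $\TV(P,Q)^2\le\sum_i(\sqrt{u^{(i)}}-1)^2$.
\end{proposition}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$,
evaluate the Gaussian integral, and use $1-\prod x_i\le\sum(1-x_i)$ for
$x_i\in[0,1]$:
\begin{equation*}
    \TV(P,Q)^2\le1-\Big(\int\sqrt{PQ}\Big)^2
    =1-\prod_i\frac{2\sqrt{u^{(i)}}}{1+u^{(i)}}
    \le\sum_i\frac{(\sqrt{u^{(i)}}-1)^2}{1+u^{(i)}}.\qedhere
\end{equation*}
\end{proof}

The eigenvalues of $\Sigma_k\Sigma_\infty^{-1}-I$ are the relative errors
$\lambda_k=u_k-1$. We denote their one-step rates by $r_k=\lambda_{k+1}/\lambda_k$,
with the convention $r_k=1-2hp$ if $\lambda_k=0$.

\begin{theorem}[{\citealp[Thm.~2]{tan2023}}]\label{thm:main}
Suppose that, for every $i$,
\begin{equation}\label{eq:step}
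    \frac\eta{\xi^{(i)}}\le\frac1{\Delta(\xi^{(i)},T)},\quad\text{where}\quad
    \Delta(\xi,T)=\frac12\left(\sqrt{\frac{\xi+T}{2T}}+1\right).
\end{equation}
\begin{enumerate}
\item[(a)] The law $\Pi$ is stationary, and is the only stationary centered
Gaussian with positive definite diagonal covariance. The iterates satisfy
$X_k\sim\gN(0,\diag(\tau_k^{(i)}))$, where
\begin{equation}\label{eq:tau}
    \tau_{k+1}=\left(1-\frac\eta\xi+
    \frac{\eta\beta(1+T/\xi)^2}{\tau_k+2\beta T(1+T/\xi)}\right)^2\tau_k.
\end{equation}
\item[(b)] In each coordinate, $\lambda_k\to0$ monotonically and
$r_k\to1-2hp\in[0,1)$. In particular, $\lambda_k=\mathcal O((1-hp)^k)$, which is
linear convergence with rate
\begin{equation*}
    1-hp=1-\frac\eta\xi\,\frac{\xi-T}{\xi+T}\in(0,1).
\end{equation*}
\item[(c)] Let $\Sigma_0\ne\Sigma_\infty$, let $C>0$ be the root mean square of the
$\lambda_0^{(i)}$, and let $c=\sup_{i,k}r_k^{(i)}$ be the largest rate. Then
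$c=\max_i\max\{r_0^{(i)},\,1-2h^{(i)}p^{(i)}\}\in(0,1)$, and
\begin{equation}\label{eq:tvbound}
    \TV(\rho_k,\Pi)\le\min\left\{1,\sqrt{\sum_{i=1}^d(\lambda_k^{(i)})^2}\right\}
    \le C\sqrt d\,c^k.
\end{equation}
Consequently,
\begin{equation}\label{eq:tmix}
    \tmix(\delta)\le\max\left\{0,
    \left\lceil\frac{\log(C\sqrt d/\delta)}{\log(1/c)}\right\rceil\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement has an extra factor $3/2$ in both bounds of
\eqref{eq:tvbound}. It gives the rate as $1-hp$, while its proof finds the limiting
ratio $1-2hp$; part (b) contains both claims. As in the original, $c$ depends on
$\Sigma_0$. This cannot be avoided with the stated $C$, since $r_0\to1$ as
$\tau_0\to0$.
\end{remark}

\begin{proof}[Sketch proof]
Factoring $1-g_k^2$ in \eqref{eq:rec} gives $r_k=r(w_k)$, where $w_k=pu_k/m_k$ and
$r$ is the quadratic \eqref{eq:key}. Since $0\le r<1$, every $w_k$ lies between
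$w_0$ and $p$, and a convex function on this interval is largest at an endpoint.
Appendix~\ref{app:main} contains the complete argument.
\end{proof}

\subsection{Larger Step-Sizes}
This subsection is not needed for Theorem~\ref{thm:main}. Condition \eqref{eq:step}
forces $\eta\to0$ as $T\to0$, and the constant $c$ is close to $1$ for concentrated
initializations. Both restrictions disappear if the error is measured by
\begin{equation*}
    e_k=\sqrt{u_k}-1/\sqrt{u_k}.
\end{equation*}
The sum $\frac12\sum_i(e_k^{(i)})^2$ is the symmetrized KL divergence between
$\rho_k$ and $\Pi$ \citep{jeffreys1946}.

\begin{proposition}\label{prop:lyap}
If $\eta\le\xi_{\min}$, then $|e_{k+1}|\le\max\{hp,1-hp\}\,|e_k|$ in each
coordinate. The factor equals $1-hp$ if \eqref{eq:step} holds, or if
$\eta\le\xi_{\min}/2$.
\end{proposition}
\begin{proof}[Sketch proof]
The two terms of $e_k$ each remove a fraction of the error, and $hp$ lies between
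these two fractions. The details are in Appendix~\ref{app:lyap}.
\end{proof}

For example, let $\kappa=\max_i\xi^{(i)}/\xi_{\min}$, and take $\eta=\xi_{\min}/2$,
$T\le\xi_{\min}/3$ and $\Sigma_0=\beta\xi_{\min}I$. Then $hp\ge1/(4\kappa)$ and
$1/\kappa\le u_0\le9/8$, so that $e_0^2=u_0+1/u_0-2\le\kappa$. Since
$|\sqrt{u_k}-1|\le|e_k|$, Propositions~\ref{prop:tv} and~\ref{prop:lyap} give
$\TV(\rho_k,\Pi)\le\sqrt{\kappa d}\,\exp(-k/(4\kappa))$.

\begin{corollary}
For $\eta=\xi_{\min}/2$, $\Sigma_0=\beta\xi_{\min}I$ and every
$T\in(0,\xi_{\min}/3]$,
\begin{equation*}
    \tmix(\delta)\le\big\lceil4\kappa\log(\sqrt{\kappa d}/\delta)\big\rceil.
\end{equation*}
\end{corollary}
For comparison, \citet[Cor.~1]{tan2023} state the bound
$\mathcal O(\kappa^{3/2}\log(\kappa\sqrt d/\delta))$ for $T=\xi_{\min}/3$ and an
isotropic initialization. By Proposition~\ref{prop:tv}, the distance from $\Pi$ to
the target $\gN(0,\beta\Sigma)$ is at most $\sqrt d\,T^2/\xi_{\min}^2$. The bias can
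thus be made arbitrarily small without changing our bound on the mixing time.

\section{Conclusion}
This work derives the Gaussian mixing time theorem for the BRWP scheme from the
identity \eqref{eq:key}. The identity also shows that the role of \eqref{eq:step}
is to keep the variances from overshooting their limits, while convergence holds
for all $\eta\le\xi_{\min}$. Two settings lie outside both the original theorem and
the present argument.

\textbf{Non-commuting covariances.} Our proofs treat one coordinate at a time. The
symmetrized KL divergence needs no common eigenbasis, and one may ask whether it
still contracts without one.

\textbf{Finitely many particles.} Implementations replace $\rho_k$ by an empirical
measure. Our bounds do not control the resulting error, which may limit how small
$T$ can be taken in practice.

\appendix
\section{Proof of the mixing time theorem}\label{app:main}

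\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a coordinate and put $b=h/\sqrt q$, so that $b>h$. Since
$h\Delta(\xi,T)=(b+h)/2$, condition \eqref{eq:step} says that $b+h\le2$. In
particular $h<1$, and Proposition~\ref{prop:closed} applies. Equation
\eqref{eq:tau} is \eqref{eq:rec} in the original variables.

Let $w_k=pu_k/m_k\in(0,1)$. From $m_k-1=p\lambda_k$ and $1/m_k=(1-w_k)/q$, we get
\begin{equation*}
    \lambda_k-\lambda_{k+1}=u_k(1-g_k)\cdot(1+g_k)
    =hw_k\lambda_k\cdot\Big(2-h+\frac hq(1-w_k)\Big).
\end{equation*}
Thus $\lambda_{k+1}=r(w_k)\lambda_k$, where
\begin{equation*}
    r(w)=1-h(2-h)w-b^2w(1-w)=(1-bw)^2+(b-h)(2-b-h)w.
\end{equation*}
The two expressions agree because $(b-h)(2-b-h)=b(2-b)-h(2-h)$. For $w\in(0,1)$,
the first is less than $1$ and the second is nonnegative. Note also that $u_k=1$
corresponds to $w_k=p$, and that $r(p)=1-2hp$. Hence $r_k=r(w_k)$ in all cases.

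As $0\le r_k<1$, the sequence $u_k$ is monotone and stays between $u_0$ and $1$.
Since $w_k$ is an increasing function of $u_k$, it stays between $w_0$ and $p$. The
quadratic $r$ is convex, so
\begin{equation*}
    0\le r_k\le\max\{r(w_0),r(p)\}<1\quad\text{for all }k.
\end{equation*}
It follows that $\lambda_k\to0$, and so $r_k\to r(p)=1-2hp<1-hp$. This proves (b).
Convergence from every $\tau_0>0$ also gives the uniqueness in (a).

The last display and the limit of $r_k$ give the formula for $c$ and show that
$c<1$. We have $c>0$ because $w_0\ne p$ in some coordinate, while $r$ can vanish in
$(0,1)$ only at $1/b$. Finally, $|\sqrt{u_k}-1|\le|\lambda_k|\le c^k|\lambda_0|$, so
Proposition~\ref{prop:tv} yields
\begin{equation*}
    \TV(\rho_k,\Pi)^2\le\sum_i(\lambda_k^{(i)})^2
    \le c^{2k}\sum_i(\lambda_0^{(i)})^2=C^2d\,c^{2k}.
\end{equation*}
Together with $\TV\le1$, this is \eqref{eq:tvbound}. Solving
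$C\sqrt d\,c^k\le\delta$ for $k$ gives \eqref{eq:tmix}.
\end{proof}

\section{Proof of contraction for larger step-sizes}\label{app:lyap}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
We drop the index $k$ from $u_k$, $m_k$ and $g_k$. By \eqref{eq:rec}, we have
$\sqrt{u_{k+1}}=g\sqrt u$ and $1-g=hp\sqrt u\,e_k/m$. Therefore
\begin{equation*}
    e_k-e_{k+1}=(1-g)\Big(\sqrt u+\frac1{g\sqrt u}\Big)=(A+B)\,e_k,
    \quad\text{where}\quad A=\frac{hpu}m,\quad B=\frac{hp}{gm}.
\end{equation*}
Both $A$ and $B$ lie in $(0,1)$, since $pu<m$ and $gm=(1-h)m+h\ge h$. If $u\ge1$,
then $u\ge m\ge1$ and $gm\ge1$, so $B\le hp\le A$. If $u\le1$, these inequalities
are reversed. In either case $hp<A+B<1+hp$, and so $1-A-B\in(-hp,1-hp)$. This proves
the contraction.

For the last claim, it suffices that $hp\le1/2$. This is immediate if
$\eta\le\xi_{\min}/2$, and follows from Theorem~\ref{thm:main}(b) if
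\eqref{eq:step} holds.
\end{proof}

\end{document}
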